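\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathcal{Q}}

\title{Why is expected accuracy a moment? A short proof for multi-class performance extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Achanta and Benjamini showed that a generative classifier trained on $k$ random classes has expected accuracy $\E[U^{k-1}]$, where $U$ does not depend on $k$. How little is needed to prove this? We squeeze the set of competitors against which the true class wins between two cubes of equal measure. This one step gives both the power $k-1$ and the irrelevance of ties, for every rule that selects a highest score. The simplification is modest: the product formula underneath is classical, and what we remove is the work around it.
\end{abstract}

\section{Introduction}

A recognition system is often tested on far fewer classes than it will meet in use. To predict its later accuracy, one needs a relation between problems of different sizes. Zheng, Achanta and Benjamini [1, Theorem 3.1] gave such a relation for classifiers that model each class separately. If the classes are i.i.d.\ and the scores satisfy a tie-breaking condition, then the expected accuracy on $k$ classes is
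\[
p_k=\E[U^{k-1}].
\]
Here $U$ is the chance that the true class outscores one random competitor, given the training data of the true class and the test point.

The argument in [1] first replaces correct classification by a strict win, a step stated without proof. It then reduces to the first class by symmetry, conditions, factors the conditional probability, and identifies the factors. A later proof by the same authors [2] transforms the competing scores into uniform variables and integrates against the Beta law of their maximum. Slavutsky and Benjamini [3] recover the moment formula from [2] through a reversed ROC curve.

The power $k-1$ is much older. It occurs in Shannon's random coding argument [4] and in the theory of forced-choice experiments [5], and Kay et al.\ [6] used it to extrapolate the accuracy of brain decoding. The shortest recent derivations we know, and the closest to ours, are those of Elkayam and Feder. One of them [7, Theorem 8] resolves ties with auxiliary uniform variables, and then applies symmetry, conditioning and factorization. The other [8, proof of Proposition 5] counts every tie as an error, and takes a single sentence.

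To obtain the theorem of [1] from either derivation, one must still show that changing the treatment of ties does not change the accuracy. It is not enough to integrate the tie-breaking condition over the test point. That condition compares two i.i.d.\ models at a fixed point, whereas the test point and the model of the true class are dependent.

\medskip
\noindent\emph{Our contribution.}

We prove the full theorem from one pair of set inclusions. The proof uses no reduction by symmetry, no transformation of scores, no auxiliary randomness and no modified classifier. Its ingredients are familiar. Bracketing a decision rule by counting ties as losses or as wins is common in coding theory (see, e.g., [9]), and squaring the mass of an atom is the usual way to show that a law without ties has no atoms. We claim only the economy of the arrangement.

In one respect we fall short of simplifying every earlier argument. If accuracy is \emph{defined} with ties counted as errors, our proof reduces to the sentence in [8], and we have not improved on that sentence.

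\section{Setting}

We use the model of [1]. Let $\mathcal{Y}$ be the feature space, $\mathcal{P}$ a measurable space of distributions on $\mathcal{Y}$, and $\mathbb{F}$ a probability measure on $\mathcal{P}$. The classes are described by i.i.d.\ triples $(F_i,\hat F_i,Y_i)$. The true distribution $F_i$ has law $\mathbb{F}$. Given $F_i$, the training distribution $\hat F_i\sim\hat{\mathbb{F}}(F_i)$ and the test point $Y_i\sim F_i$ are independent. We write $\mu$ for the marginal law of $\hat F_i$, which is called $\hat{\mathbb{F}}$ in [1].

From probability we need only that independent variables have the product measure as their joint law, in two standard forms [10, Section 18]. A box has measure
\begin{equation}\label{eq:box}
\mu^{\otimes n}(S_1\times\cdots\times S_n)=\mu(S_1)\cdots\mu(S_n).
\end{equation}
If $X$ and $R$ are independent, $R$ has law $\rho$, and $D$ is a measurable set with sections $D_x=\{r:(x,r)\in D\}$, then $x\mapsto\rho(D_x)$ is measurable and
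\begin{equation}\label{eq:section}
\Pr[(X,R)\in D]=\E[\rho(D_X)].
\end{equation}

\subsection{Generative classifiers}

A \emph{generative classifier} is given by a measurable function $\Q:\mathcal{P}\times\mathcal{Y}\to\mathbb{R}$, and awards class $i$ the score $\Q(\hat F_i,y)$ at the point $y$. Its classification rule is any measurable map $h$ with
\[
h(g_1,\dots,g_k,y)\in\operatorname*{argmax}_{1\le i\le k}\Q(g_i,y).
\]
No restriction is placed on the choice among several maximizers. With equally likely labels, the accuracy is
\[
\text{acc}^{(k)}=\frac1k\sum_{i=1}^k F_i\{y:h(\hat F_1,\dots,\hat F_k,y)=i\},
\]
and its expectation is
\begin{equation}\label{eq:pk}
p_k=\frac1k\sum_{i=1}^k\Pr[h(\hat F_1,\dots,\hat F_k,Y_i)=i].
\end{equation}

\section{The moment formula for generative classifiers}

The \emph{conditional accuracy} of $g\in\mathcal{P}$ at $y$ is the mass of the competitors that it outscores:
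\[
u(g,y)=\mu\{g':\Q(g',y)<\Q(g,y)\}.
\]
Put $U=u(\hat F_1,Y_1)$, and read $U^0$ as $1$.

\medskip
\noindent\textbf{Theorem 3.1} (Zheng, Achanta and Benjamini [1])\textbf{.} \emph{Suppose that for every $y\in\mathcal{Y}$,
\begin{equation}\label{eq:tie}
\mu^{\otimes2}\{(g',g''):\Q(g',y)=\Q(g'',y)\}=0.
\end{equation}
Then $p_k=\E[U^{k-1}]$ for every $k\ge1$.}

\medskip
\noindent\textbf{Proof.}
Fix $i$ and a value $(g,y)$ of $(\hat F_i,Y_i)$. Let $A$ and $T$ consist of the $g'\in\mathcal{P}$ whose score at $y$ is, respectively, below and equal to that of $g$. Let $C$ be the set of competitor lists $(g_j)_{j\ne i}$ for which $h$ returns $i$. Since $h$ selects a highest score,
\[
A^{k-1}\ \subseteq\ C\ \subseteq\ (A\cup T)^{k-1}.
\]
Any two members of $T$ tie at $y$, so $\mu(T)^2=0$ by \eqref{eq:tie}. Hence both cubes, and therefore $C$, have measure $\mu(A)^{k-1}=u(g,y)^{k-1}$. The competitors are independent of $(\hat F_i,Y_i)$, so by \eqref{eq:section} each probability in \eqref{eq:pk} equals $\E[U^{k-1}]$. $\Box$

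\medskip
The proof of the main theorem is now complete, and nothing below is needed for it.

Of the sampling model, the proof used only that the pairs $(\hat F_i,Y_i)$ are i.i.d. We may therefore replace $\hat F_i$ by a label together with its training set, which covers the marginal classifiers of [2]. For $k\ge2$, taking expectations in $U^{k-1}=1-(k-1)\int_U^1t^{k-2}\,dt$ gives the form of the theorem stated there:
\[
p_k=1-(k-1)\int_0^1\Pr[U\le t]\,t^{k-2}\,dt.
\]
Rules that break ties with an independent random seed are also covered, since the theorem applies to each value of the seed.

\subsection{Properties of the conditional accuracy}

What happens without condition \eqref{eq:tie}? For one natural rule, the set $C$ is itself a box. Define $w(g,y)$ as we defined $u(g,y)$, with $\le$ in place of $<$, and put $W=w(\hat F_1,Y_1)$.

\medskip
\noindent\textbf{Theorem 3.2.} \emph{Let $h$ select the maximizer of smallest index, and let $k\ge2$. With no condition on ties,
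\[
p_k=\frac1k\sum_{i=1}^k\E[U^{i-1}W^{k-i}].
\]
In particular, $p_k=\E[U^{k-1}]$ if and only if $W=U$ almost surely.}

\medskip
\noindent\textbf{Proof.}
In the notation of the previous proof, $C=A^{i-1}\times(A\cup T)^{k-i}$. The formula follows from \eqref{eq:box} and \eqref{eq:section}. Since $W\ge U$, each expectation in the sum is at least $\E[U^{k-1}]$. All attain this value if $W=U$ almost surely. Otherwise the first one, $\E[W^{k-1}]$, exceeds it. $\Box$

\medskip
When $W>U$, the average of $U^{i-1}W^{k-i}$ over $i$ is $(W^k-U^k)/(k(W-U))$. This is the expression known in coding theory for ties broken uniformly at random [11, equation (8)].

Could Theorem 3.1 rest on much less than \eqref{eq:box} and \eqref{eq:section}? The next construction shows that, on the unit interval, the section formula and the measure of a cube are themselves instances of the theorem.

\medskip
\noindent\textbf{Theorem 3.3.} \emph{Let $\alpha,\beta$ be probability measures on $[0,1]$, and let $D\subseteq[0,1]^2$ be a Borel set. Let $a_i\sim\alpha$ and $b_i\sim\beta$, $i\ge1$, all be independent. There is a model satisfying \eqref{eq:tie} in which}
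\[
U=\beta(D_{a_1}),\qquad p_k=\Pr[(a_1,b_j)\in D\text{ for }j=2,\dots,k].
\]

\noindent\textbf{Proof.}
Take further independent variables $s_i$, uniform on $[0,1]$. Let $Y_i=(a_i,b_i,s_i)$, and let $F_i=\hat F_i$ be the point mass at $Y_i$. On point masses, define
\[
\Q\bigl(\delta_{(a',b',s')},(a,b,s)\bigr)=
\begin{cases}
-|s'-s|&\text{if }(a,b')\in D,\\
\phantom{-}|s'-s|&\text{otherwise.}
\end{cases}
\]
A tie at a fixed point $(a,b,s)$ requires $|s'-s|=|s''-s|$ for independent uniform $s',s''$, so \eqref{eq:tie} holds. At $Y_i$, class $i$ scores zero. Almost surely, a class $j\ne i$ has a negative score if $(a_i,b_j)\in D$ and a positive score otherwise. Both formulas follow. $\Box$

\medskip
In this model, Theorem 3.1 with $k=2$ is formula \eqref{eq:section}, and with $D=[0,1]\times S$ it says that $S^{k-1}$ has measure $\beta(S)^{k-1}$. Taking $\beta$ uniform and $D=\{(a,b):b<a\}$ gives $U=a_1$. Thus every law on $[0,1]$ is the law of some conditional accuracy, which recovers [1, Theorem 3.3].

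\section{Discussion}

Each hypothesis of Theorem 3.1 has one role. Separate scoring of the classes gives the two cubes, i.i.d.\ sampling gives their measures, and the tie-breaking condition makes those measures equal. For classifiers trained jointly on all classes, a competitor can alter the score of the true class, and the inclusions are no longer available.

Theorem 3.3 is not a lower bound on the length of a proof. It does indicate why the gain over earlier arguments is small: apart from the inclusions and the remark about $T$, all that remains is the construction of product measure, which those arguments also use when they condition and factor.

\section*{References}
\small

[1] Zheng, C. Y., Achanta, R., \& Benjamini, Y. (2016). ``How many faces can be recognized? Performance extrapolation for multi-class classification.'' arXiv:1606.05228.

[2] Zheng, C., Achanta, R., \& Benjamini, Y. (2017). ``Extrapolating expected accuracies for large multi-class problems.'' arXiv:1712.09713.

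[3] Slavutsky, Y., \& Benjamini, Y. (2021). ``Predicting classification accuracy when adding new unobserved classes.'' \emph{ICLR}. arXiv:2010.15011.

[4] Shannon, C. E. (1948). ``A mathematical theory of communication.'' \emph{Bell System Technical Journal}, 27, 379--423 and 623--656.

[5] Green, D. M., \& Swets, J. A. (1966). \emph{Signal detection theory and psychophysics.} Wiley.

[6] Kay, K. N., Naselaris, T., Prenger, R. J., \& Gallant, J. L. (2008). ``Identifying natural images from human brain activity.'' \emph{Nature}, 452, 352--355.

[7] Elkayam, N., \& Feder, M. (2026). ``A pairwise-error-probability framework for one-shot information theory.'' arXiv:2608.06577.

[8] Elkayam, N., \& Feder, M. (2026). ``Universal decoding via the pairwise error probability.'' arXiv:2609.27887.

[9] Chang, L.-H., Chen, P.-N., Alajaji, F., \& Han, Y. S. (2020). ``Decoder ties do not affect the error exponent of the memoryless binary symmetric channel.'' arXiv:2007.04080.

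[10] Billingsley, P. (1995). \emph{Probability and measure.} 3rd ed. Wiley.

[11] Honda, J. (2017). ``Comprehensive analysis on exact asymptotics of random coding error probability.'' arXiv:1707.04401.

\end{document}
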